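\documentclass[10pt]{article}
\usepackage[margin=2.05cm]{geometry}
\usepackage{amsfonts,amsthm,amssymb,amsmath}
\usepackage[utf8]{inputenc}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\D}{\Delta}
\newcommand{\cX}{\mathcal X}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Channel plans and temporal starvation in bounded-degree CSMA networks:\\ a size-independent number of channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dividing the spectrum into channels is a natural remedy for temporal starvation in CSMA networks, but the existing general guarantees of near-optimal throughput use a number of channels that grows with the size of the network. We prove that this growth is unnecessary when the conflict graph, taken to be the same on all channels, has bounded degree.
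For maximum degree $\D\ge2$ and $0<\e\le 1/2$, a number of channels of order $\D\log\D\cdot\e^{-3}\log^3(1/\e)$ suffices to realize any rate vector in the capacity region, up to a factor $1-\e$ at every node, by a single conflict-free assignment of channels. At least $\D/\e$ channels are necessary in the worst case, and the maximum degree cannot be replaced by the average degree.
As a consequence, if every node has a number of radios matched to its target rate, saturated CSMA with a common activation rate delivers at least a fraction $1-\e$ of the target to every node in every dominant activity state. At stationarity, temporal starvation then disappears in the high-activation limit.
The result also shows that graphs of bounded degree have almost optimal fractional colorings with a bounded number of colors. The proof replaces the usual union bound over the nodes by a variational argument that controls a separate potential at each node.
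\end{abstract}

\section{Introduction}
\label{sec1}
Carrier-Sense Multiple-Access (CSMA) algorithms let the nodes of a wireless network share the medium without central coordination. With suitable activation rates they achieve any vector of long-run throughputs in the interior of the capacity region~\cite{JW10}. Long-run averages, however, conceal \textit{temporal starvation}. When nodes activate aggressively, the network lingers in one of the activity states with the largest number of transmissions, called \textit{dominant states}, and the nodes that are silent there must wait for a rare transition. Already on grids this wait can grow exponentially with the side length~\cite{ZBLN13}.

Lam, Chau, Chen and Liew~\cite{LCCL12} studied frequency agility as a remedy. Zocca~\cite{Z18} asked whether the remedy is effective when the total bandwidth is fixed, so that each of $C$ channels has capacity $1/C$. He expressed the starvation timescales in terms of the dominant states, and proved that for nodes with a single radio the limiting aggregate throughput is non-increasing in $C$. He also discussed nodes with several radios, and identified the balance between throughput and starvation as the central difficulty. In this paper we address that balance in the multi-radio model through the following question: \textit{how many channels are needed to remove temporal starvation, if no node may lose more than a fraction $\e$ of its throughput?}

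The closest earlier work is that of Huang and Lin~\cite{HL15}. Their virtual multi-channel algorithm maintains many schedules at once instead of switching between them, and approaches the optimal utility with a number of channels that is logarithmic in the number $N$ of nodes. A logarithm is what random sampling gives~\cite{A94,LY94}. If each channel receives an independent random schedule, a Chernoff bound and a union bound over the nodes show that $O(\D\e^{-2}\log N)$ channels suffice for our question, where $\D$ is the maximum degree of the conflict graph. Other low-delay results for CSMA restrict either the load~\cite{JLNSW12} or the geometry of the network~\cite{LM11}.

The same logarithm appears in the theory of fractional colorings. An optimal fractional coloring can require exponentially many colors~\cite{F95}, and the general bounds for almost optimal ones grow with $N$, see e.g.~\cite{BKO21}. Colorings with a bounded number of colors were obtained in~\cite{BEP20} for particular targets, such as weight $\D+\e$, and for particular classes, such as grids. To our knowledge, no bound independent of $N$ was available for almost optimal colorings of all graphs of a given maximum degree $\D\ge3$.

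Bounded degree does not remove the logarithm in any evident way. A good schedule is a global object, so the events that distant nodes are badly served can be perfectly correlated, and the Lov\'asz Local Lemma does not apply. Nor can the network be cut into small pieces, since it may be an expander. In the related problem of dimension reduction with relative error, the logarithm is in fact necessary even at degree three~\cite{JT26}.

Our contributions are the following. Throughout, all channels have the same conflict graph.
\begin{itemize}
\item We prove that $O(\D\log\D\cdot\e^{-3}\log^3(1/\e))$ channels suffice to realize a fraction $1-\e$ of any feasible rate vector by one static assignment of channels, on every conflict graph of maximum degree at most $\D$ and of any size (Theorem~\ref{thm:plan}).
\item We deduce that, with this many channels and with numbers of radios matched to the target rates, saturated CSMA gives every node at least a fraction $1-\e$ of its target in every dominant state. The stationary probability that a given node starves tends to zero as the activation rate grows, and its average over the nodes does so uniformly in $N$ (Theorem~\ref{thm:csma}).
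\item We show that $\D/\e$ channels are necessary in the worst case, so that for fixed $\e$ our bound is optimal up to a factor $O(\log\D)$. We also show that no size-independent bound exists for $\e\le0.17$ if only the average degree is bounded (Theorem~\ref{thm:lower}).
\item We obtain the same size-independent bound for the length of a time-division frame and for the number of colors in an almost optimal fractional coloring (Section~\ref{sec6}).
\end{itemize}
The statements on CSMA concern the stationary regime. We do not bound the time needed to reach it, and refer to~\cite{STT11} for computational obstacles to fast scheduling.

The model is described in Section~\ref{sec2}. Section~\ref{sec3} contains the main theorem and its proof, and Section~\ref{sec4} applies it to temporal starvation. The lower bounds are in Section~\ref{sec5}. Section~\ref{sec6} treats other scheduling models, and Section~\ref{sec7} lists the remaining questions.

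\section{Model description}
\label{sec2}

\subsection{Multi-radio CSMA network}
\label{sub21}
Interference is described by a finite conflict graph $G=(V,E)$ on $N$ nodes. We write $i\sim j$ for adjacent nodes, and $N[i]$ for the set consisting of $i$ and its neighbors. The spectrum is divided into channels $1,\dots,C$, each of capacity $1/C$. A \textit{channel plan} is a family $x=(x_i)_{i\in V}$ of subsets of $\{1,\dots,C\}$ such that
\[
x_i\cap x_j=\emptyset\qquad\text{whenever } i\sim j .
\]
Under the plan $x$, node $i$ transmits at rate $|x_i|/C$.

As in~\cite{PYLC10} and~\cite[Section 7]{Z18}, node $i$ has $c_i$ radios, where $1\le c_i\le C$. The state space $\cX$ consists of the channel plans with $|x_i|\le c_i$ for all $i$. Nodes are saturated. A node with an idle radio starts transmitting at rate $\nu$ on each channel that is not in use in $N[i]$, and every transmission ends at rate $1$. The resulting Markov process $\{X(t)\}_{t\ge0}$ is irreducible and satisfies detailed balance with respect to
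\begin{equation}
\label{eq:pi}
\pi(x)=Z^{-1}\nu^{a(x)},\qquad a(x):=\sum_{i\in V}|x_i|,\qquad x\in\cX,
\end{equation}
where $Z$ is the normalizing constant. The \textit{dominant states} are the maximizers of $a$. They carry all the stationary mass in the limit $\nu\to\infty$.

\subsection{Capacity region and absence of starvation}
\label{sub22}
The \textit{capacity region} $\Lambda(G)$ is the convex hull of the incidence vectors of the independent sets of $G$. Thus $\lambda\in\Lambda(G)$ if and only if there is a random independent set $I$ with
\begin{equation}
\label{eq:marg}
\PP(i\in I)=\lambda_i\qquad\text{for all } i\in V .
\end{equation}
The long-run throughput vector of any conflict-free scheme lies in $\Lambda(G)$, whatever the number of channels.

We say that the network \textit{sustains a rate vector $r$ without starvation} if $|s_i|/C\ge r_i$ for every node $i$ and every dominant state $s$. A node with $r_i>0$ is then active in all dominant states, which is the case in which it does not starve in the sense of~\cite{Z18}. Moreover, it never has to wait for a transition between dominant states to obtain the rate $r_i$.

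\section{Channel plans with a size-independent number of channels}
\label{sec3}
Our main result says that time sharing between arbitrarily many schedules can be replaced, at a small loss, by a single plan with a bounded number of channels.

\begin{theorem}[Size-independent channel plans]
\label{thm:plan}
There is an absolute constant $K$ with the following property. Let $\D\ge2$, let $0<\e\le1/2$, and let $C$ be an integer with
\[
C\ \ge\ C_0(\D,\e):=K\,\D\ln\D\,\Big(\frac{\ln(1/\e)}{\e}\Big)^{3}.
\]
For every conflict graph $G$ of maximum degree at most $\D$ and every $\lambda\in\Lambda(G)$, there is a channel plan $x$ with $C$ channels such that
\[
\frac{|x_i|}{C}\ \ge\ (1-\e)\lambda_i+\frac{\e}{10(\D+1)}\qquad\text{for all } i\in V .
\]
\end{theorem}

We have not tried to optimize $K$. The theorem follows from a version with an additive error.

\begin{proposition}
\label{prop:core}
There is an absolute constant $K_0$ with the following property. Let $\D\ge2$ and $0<\delta\le1/10$, and put $\kappa:=\ln(1/\delta)$ and $L:=\ln(4\D)$. If $C\ge K_0\D L\kappa^3/\delta^3$, then for every $G$ of maximum degree at most $\D$ and every $\lambda\in\Lambda(G)$ there is a channel plan $x$ with
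\[
|x_i|\ \ge\ (1-3\delta)\lambda_iC-2/\delta\qquad\text{for all } i\in V .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:plan}]
Let $\delta=\e/5$. Since $G$ is $(\D+1)$-colorable, the constant vector $1/(\D+1)$ lies in $\Lambda(G)$. By convexity, so does the vector with entries $(1-\delta)\lambda_i+\delta/(\D+1)$. If $K$ is large enough, Proposition~\ref{prop:core} applies to this vector and $C\ge10(\D+1)/\delta^2$. The resulting plan satisfies
\[
\frac{|x_i|}{C}\ \ge\ (1-4\delta)\lambda_i+\frac{7\delta}{10(\D+1)}-\frac{2}{\delta C}\ \ge\ (1-\e)\lambda_i+\frac{\delta}{2(\D+1)}. \qedhere
\]
\end{proof}

The rest of the section proves Proposition~\ref{prop:core}. The plan is built in rounds. In each round one list of schedules is offered to the whole network, and each node uses an initial segment of it. A node benefits from using more of a list that favors it, but channels are wasted when neighbors use segments of different lengths. We measure both effects by a potential at each node. The key step, Lemma~\ref{lem:round}, chooses the list and the lengths so that \textit{none} of these potentials increases.

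The node terms of the potential are pessimistic estimators in the sense of Raghavan~\cite{R88}. Reading a common random list is in the spirit of the rounding scheme of Kleinberg and Tardos~\cite{KT02}. The usual method of pessimistic estimators controls only the sum over all nodes, whose initial value is of order $N$. The edge terms and the variational choice of the lengths are what remove this dependence.

\subsection{Construction in rounds}
\label{sub31}
Let $\gamma:=\delta/(16\kappa)$, and let $n$ be the smallest positive integer such that
\begin{equation}
\label{eq:n}
\frac{1+\ln n}{n}<\frac{\gamma}{4}.
\end{equation}
Then $n=O(\gamma^{-1}\ln\gamma^{-1})=O(\kappa^2/\delta)$. Put $S:=3\kappa C/n$. Since $\gamma^2S=3\delta^2C/(256\kappa n)$, we can choose the absolute constant $K_0$ so that
\begin{equation}
\label{eq:param}
n\le C\qquad\text{and}\qquad 25\D L\le\gamma^2S .
\end{equation}
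For $z\in[0,1]$, let $b(z)$ be the number of positive integers strictly smaller than $nz^2$. The function $b$ is a non-decreasing, left-continuous step function. It vanishes on $[0,n^{-1/2}]$ and satisfies
\begin{equation}
\label{eq:b}
nz^2-\min\{nz^2,1\}\ \le\ b(z)\ \le\ nz^2 .
\end{equation}

An \textit{offer} is a pair $(c,I)$ consisting of a channel $c$ and an independent set $I$. A \textit{round} is specified by a list $\omega$ of $n$ offers and by a \textit{level} $z_i\in[0,1]$ for each node. Node $i$ \textit{reads} the first $b(z_i)$ offers of the list.

Each node maintains its set $x_i$, initially empty, and a set $F_i$ of \textit{fresh} channels, initially $\{1,\dots,C\}$. The offers are processed in order. An offer $(c,I)$ has the following effect.
\begin{enumerate}
\item Every node $i$ that reads the offer and has $c\in F_i$ \textit{captures} $c$. If moreover $i\in I$, it adds $c$ to $x_i$.
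\item Afterwards, $c$ is removed from $F_j$ for every node $j$ such that some node of $N[j]$ reads the offer.
\end{enumerate}

\begin{lemma}
\label{lem:feas}
For any sequence of rounds, two neighbors that capture the same channel do so at the same offer. In particular, $x$ is a channel plan.
\end{lemma}
\begin{proof}
As soon as one of two neighbors has captured $c$, the channel is fresh for neither of them. If both capture $c$ at the offer $(c,I)$, at most one of them belongs to $I$.
\end{proof}

We keep track of the following quantities, all initially zero. The number of offers read by node $i$ is $m_i$, and the number of channels it has captured is $k_i$. With sums over the rounds played so far, we set
\[
y_i:=\sum z_i^2\quad(i\in V),\qquad d_{ij}:=\sum(z_i-z_j)^2\quad(i\sim j).
\]
Node $i$ is \textit{live} in a round if $y_i<S$ at the start of that round. Nodes that are not live are given level $0$. The construction ends when no node is live.

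\subsection{A round in which no local potential increases}
\label{sub32}
For every node $i$ define
\[
A_i:=(1-\delta)^{|x_i|}e^{\delta\lambda_ik_i},\qquad
B_i:=\frac{|F_i|}{C}\,e^{m_i/C},\qquad
R_i:=\exp\Big((1-\gamma)y_i-\frac{m_i}{n}\Big),
\]
and let $\psi_i:=\D(A_i+B_i+R_i)$. A bound on $A_i$ means that the node keeps its share of the captured channels. A bound on $B_i$ means that reading many offers leaves few channels fresh. A bound on $R_i$ limits the rounding loss in~\eqref{eq:b}. For every ordered pair of neighbors define
\[
T_{ij}:=\exp\Big(\frac{y_i-y_j}{8}+\frac{d_{ij}}{16}\Big).
\]
In a round whose set of live nodes is $U$, the \textit{potential} of a node $i\in U$ is
\[
\Phi_i:=\psi_i+\sum_{j\in U:\,j\sim i}T_{ij}.
\]

\begin{lemma}
\label{lem:round}
Suppose that, after any sequence of rounds, the set $U$ of live nodes is nonempty. Then there are a list $\omega$ and levels $z\in[0,1]^U$ with $\max_{i\in U} z_i>n^{-1/2}$ such that no potential $\Phi_i$, $i\in U$, is larger after the round than before it. Here $U$ is held fixed during the round.
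\end{lemma}

\begin{proof}
Symbols without a prime refer to the start of the round, and primed symbols to its end.

\smallskip\noindent\textit{Step 1: node terms.}
For $s\in[0,1]$, let $\psi_i(s,\omega)$ be the value that $\psi_i$ would take after a round with list $\omega$ in which node $i$ has level $s$ and all other nodes have level $0$. For arbitrary levels $z$ we have
\begin{equation}
\label{eq:node}
\psi_i'\le\psi_i(z_i,\omega).
\end{equation}
Indeed, node $i$ itself reads each of the first $b(z_i)$ offers, so their effect on $F_i$, $k_i$ and $x_i$ does not depend on the other nodes. The later offers can only shrink $F_i$. Note also that $\psi_i(0,\omega)=\psi_i$.

Now let $\omega$ consist of $n$ independent offers $(c,I)$, where $c$ is uniform, $I$ satisfies~\eqref{eq:marg}, and $c$ and $I$ are independent. Condition on the past and let node $i$ read one offer. If $c\notin F_i$, then $A_i$ is unchanged. If $c\in F_i$, then $A_i$ is multiplied by a factor of mean $e^{\delta\lambda_i}(1-\delta\lambda_i)\le1$. The conditional mean of the new value of $B_i$ is $(1-1/C)e^{1/C}B_i\le B_i$. The change of $R_i$ is deterministic. Hence, for every fixed $s$,
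\[
\E\,\psi_i(s,\omega)-\psi_i\ \le\ \D R_i\big(e^{(1-\gamma)s^2-b(s)/n}-1\big).
\]
By~\eqref{eq:b} the exponent is at most $p-q$, where $p=\min\{s^2,1/n\}$ and $q=\gamma s^2$. For $p,q\in[0,1]$ we have
\[
e^{p-q}-1\le(e^p-1)+(e^{-q}-1)\le 2p-q/2 .
\]
Using~\eqref{eq:n}, we obtain
\begin{equation}
\label{eq:drift}
\int_0^1\big(\E\,\psi_i(s,\omega)-\psi_i\big)\frac{ds}{s}\ \le\ \D R_i\Big(\frac{1+\ln n}{n}-\frac{\gamma}{4}\Big)\ <\ 0 .
\end{equation}
For $s\in(0,1]$ define
\[
g_i(s):=e^{-y_i/4}\,\frac{\psi_i(s,\omega)-\psi_i}{s}.
\]
For $s\le n^{-1/2}$ no offer is read, so the numerator equals $\D R_i(e^{(1-\gamma)s^2}-1)$. Thus $g_i$ is non-negative on $(0,n^{-1/2}]$. On $(0,1]$ it is bounded and left-continuous, with finitely many jumps. There are finitely many lists, and by~\eqref{eq:drift} we can fix one for which
\begin{equation}
\label{eq:neg}
\sum_{i\in U}\int_0^1g_i(s)\,ds<0 .
\end{equation}

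\smallskip\noindent\textit{Step 2: edge terms.}
Let $i,j\in U$ be neighbors and put $t:=z_i(z_i-z_j)/4$. During the round, $\ln T_{ij}$ changes by
\[
\frac{z_i^2-z_j^2}{8}+\frac{(z_i-z_j)^2}{16}\ =\ t-\frac{(z_i-z_j)^2}{16}\ \le\ t-t^2\ \le\ \ln(1+t).
\]
The first inequality uses $z_i\le1$, and the second uses $|t|\le1/4$. Therefore
\begin{equation}
\label{eq:edge}
T_{ij}'-T_{ij}\ \le\ \tfrac14\,T_{ij}\,z_i(z_i-z_j).
\end{equation}
The point of the definition of $T_{ij}$ is that the weights
\[
w_{ij}:=e^{-y_i/4}\,T_{ij}=\exp\Big(-\frac{y_i+y_j}{8}+\frac{d_{ij}}{16}\Big)
\]
are symmetric in $i$ and $j$. By~\eqref{eq:node} and~\eqref{eq:edge}, we have $\Phi_i'\le\Phi_i$ if $z_i=0$, while for $z_i>0$
\begin{equation}
\label{eq:change}
\Phi_i'-\Phi_i\ \le\ z_i\,e^{y_i/4}\Big(g_i(z_i)+\frac14\sum_{j\in U:\,j\sim i}w_{ij}(z_i-z_j)\Big).
\end{equation}

\smallskip\noindent\textit{Step 3: choice of the levels.}
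Let $z$ minimize on $[0,1]^U$ the continuous function
\[
H(z):=\sum_{i\in U}\int_0^{z_i}g_i(s)\,ds+\frac18\sum_{\{i,j\}\in E:\ i,j\in U}w_{ij}(z_i-z_j)^2 .
\]
At the all-ones vector the second sum vanishes, so $H(z)<0$ by~\eqref{eq:neg}. Since $H\ge0$ on $[0,n^{-1/2}]^U$, some level exceeds $n^{-1/2}$.

If $z_i>0$, the left partial derivative of $H$ in the coordinate $i$ is non-positive at the minimizer. Since $w$ is symmetric and $g_i$ is left-continuous, this derivative is exactly the expression in parentheses in~\eqref{eq:change}. Hence $\Phi_i'\le\Phi_i$ for every $i\in U$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:core}}
\label{sub33}
Play the rounds given by Lemma~\ref{lem:round} as long as some node is live. Each round increases $\sum_iy_i$ by more than $1/n$, and $y_i<S+1$ at all times. The construction therefore ends, with
\[
S\le y_i<S+1\qquad\text{for all } i\in V .
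\]
Initially $\Phi_i\le4\D$. No potential increases in a round, and between rounds only positive terms are dropped from it. So $\Phi_i\le4\D$ at the end of every round in which $i$ is live. After the last such round, $A_i$ and $R_i$ stay constant and $B_i$ cannot increase. At the end of the construction we thus have
\begin{equation}
\label{eq:four}
A_i\le4,\qquad B_i\le4,\qquad R_i\le4\qquad\text{for all } i\in V .
\end{equation}

\smallskip\noindent\textit{Neighbors have similar levels.}
Let $i\sim j$, and consider the last round in which both are live. At its end, $T_{ij}$ and $T_{ji}$ are at most $4\D=e^L$. This gives $d_{ij}\le16L$ and $|y_i-y_j|\le8L$. One of the two nodes, say $i$, then has $y_i\ge S$, so $y_j\ge S-8L$. In all later rounds $z_i=0$, so $d_{ij}$ grows by the same amount as $y_j$, which is less than $8L+1$. The final values therefore satisfy $d_{ij}\le25L$. By~\eqref{eq:param}, for every node $i$,
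\begin{equation}
\label{eq:d}
\sum_{j\sim i}d_{ij}\ \le\ 25\D L\ \le\ \gamma^2y_i .
\end{equation}

\smallskip\noindent\textit{Few offers are missed.}
Say that node $i$ \textit{misses} an offer if a neighbor of $i$ reads it and $i$ does not. In a given round, let $o:=\max_{j\in N[i]}|z_j-z_i|$. At most $n(z_i+o)^2$ offers of that round are read by some node of $N[i]$. By~\eqref{eq:d}, the sum of $o^2$ over all rounds is at most $\gamma^2y_i$. By the triangle inequality for the Euclidean norm, the total number of offers read by some node of $N[i]$ is at most $(1+\gamma)^2ny_i$.

On the other hand, $R_i\le4$ and $\ln4\le\gamma^2y_i$ give
\begin{equation}
\label{eq:m}
m_i\ \ge\ (1-\gamma-\gamma^2)\,ny_i\ \ge\ \tfrac23\,nS\ =\ 2\kappa C .
\end{equation}
Since $ny_i\le3\kappa C+n\le4\kappa C$, the number of offers missed by $i$ is at most
\[
(3\gamma+2\gamma^2)\,ny_i\ \le\ 16\gamma\kappa C\ =\ \delta C .
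\]

\smallskip\noindent\textit{Most channels are captured.}
From $B_i\le4$ and~\eqref{eq:m} we get $|F_i|\le4Ce^{-2\kappa}=4\delta^2C\le\delta C$. A channel that is no longer fresh for $i$ was either captured by $i$ or removed by an offer that $i$ missed. Each offer concerns a single channel, so
\[
k_i\ \ge\ (1-2\delta)C .
\]
Finally, $A_i\le4$ and $-\ln(1-\delta)\le\delta/(1-\delta)$ give
\[
|x_i|\ \ge\ (1-\delta)\Big(\lambda_ik_i-\frac{\ln4}{\delta}\Big)\ \ge\ (1-3\delta)\lambda_iC-\frac2\delta .
\]
By Lemma~\ref{lem:feas}, $x$ is a channel plan. This proves Proposition~\ref{prop:core}. \qed

\section{Dominant states and temporal starvation}
\label{sec4}
The nodes do not need to know the plan of Theorem~\ref{thm:plan}. If each node limits the number of channels that it uses at one time, the existence of the plan forces all dominant states to be equally good.

To quantify starvation at a finite activation rate, fix $\lambda$ and $\e$, start the process from $\pi$, and define the \textit{starvation probability} of node $i$ as
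\[
p_i(\nu):=\PP\Big(\frac1t\int_0^t\frac{|X_i(u)|}{C}\,du<(1-\e)\lambda_i\ \text{ for some } t>0\Big).
\]
It accounts for a shortfall on any timescale, however short or long.

\begin{theorem}[Absence of temporal starvation]
\label{thm:csma}
Let $\D\ge2$, $0<\e\le1/2$ and $C\ge C_0(\D,\e)$. Let $G$ have maximum degree at most $\D$ and let $\lambda\in\Lambda(G)$. Consider the network of Subsection~\ref{sub21} with
\[
c_i:=\big\lceil\big((1-\e)\lambda_i+\beta\big)C\big\rceil,\qquad\beta:=\frac{\e}{10(\D+1)} .
\]
\begin{itemize}
\item[(i)] In every dominant state, every node $i$ is active on exactly $c_i$ channels. In particular, the network sustains $(1-\e)\lambda$ without starvation.
\item[(ii)] For a fixed network, $\max_ip_i(\nu)=O(1/\nu)$ as $\nu\to\infty$. The implied constant may depend on the network.
\item[(iii)] For every $\nu>1$ and every network size,
\[
\frac1N\sum_{i\in V}p_i(\nu)\ \le\ \frac{10(\D+1)}{\e\log_2\nu}.
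\]
\end{itemize}
\end{theorem}

\begin{proof}
The plan of Theorem~\ref{thm:plan} has $|x_i|\ge c_i$, because $|x_i|$ is an integer. Discarding channels gives a state in which every node uses exactly $c_i$ of them. Hence $\max_{x\in\cX}a(x)=\sum_ic_i$, and (i) follows.

Let $W_i(t):=c_i-|X_i(t)|\ge0$ and $W:=\sum_iW_i(0)$. On the event that defines $p_i(\nu)$, the average of $W_i$ over some interval $[0,t]$ exceeds $\beta C$. The maximal ergodic inequality~\cite{K85} states that a measurable, stationary, non-negative process $Y$ satisfies $\PP(\sup_{t>0}t^{-1}\int_0^tY(u)\,du>h)\le\E Y(0)/h$ for all $h>0$. Applying it to each $W_i$ gives
\[
\sum_{i\in V}p_i(\nu)\ \le\ \frac{\E W}{\beta C}.
\]
By (i), $Z\ge\nu^{\sum_ic_i}$. In view of~\eqref{eq:pi}, this implies $\E\,\nu^{W}\le|\cX|\le2^{NC}$. For $\nu>1$, Markov's inequality gives $\PP(W\ge1)\le|\cX|/\nu$, and (ii) follows because $W$ is an integer between $0$ and $NC$. Jensen's inequality gives $\E W\le NC/\log_2\nu$, which proves (iii).
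\end{proof}

To relate this to the trade-off in~\cite{Z18}, take for $\lambda$ the limiting throughput vector of single-channel CSMA on $G$. This is the average of the incidence vectors of the maximum independent sets. Every node then obtains, in \textit{every} dominant state, at least a fraction $1-\e$ of the throughput that the single-channel network gives it only in the long run. The limiting aggregate throughput is at least $(1-\e)\alpha(G)$, where the independence number $\alpha(G)$ is the largest possible value.

Both features of the radio model matter here. With a single radio, no node can exceed the rate $1/C$. With $c_i=C$ for all $i$ the channels evolve independently, and a node that is absent from some maximum independent set is silent in some dominant state.

\section{Lower bounds on the number of channels}
\label{sec5}
Let $C^*(\D,\e)$ be the smallest $C$ such that, for every $G$ of maximum degree at most $\D$ and every $\lambda\in\Lambda(G)$, some choice of the numbers of radios sustains $(1-\e)\lambda$ without starvation. The next theorem determines $C^*(\D,\e)$ up to a factor $O(\log\D)$ for fixed $\e$. It also shows that sparsity alone is not enough.

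\begin{theorem}[Necessary number of channels]
\label{thm:lower}
\leavevmode
\begin{itemize}
\item[(i)] For integers $\D\ge2$ and for $0<\e\le1/2$, we have $\D/\e\le C^*(\D,\e)\le\lceil C_0(\D,\e)\rceil$.
\item[(ii)] For every $C\ge1$ and $0<\eta<1/2$, there is a conflict graph $G$ of average degree less than $3$ such that the constant vector $1/2-\eta$ lies in $\Lambda(G)$, while every plan with $C$ channels gives some node a rate of at most $\sqrt2-1$.
\end{itemize}
\end{theorem}

Since $2(\sqrt2-1)<0.83$, no fixed number of channels guarantees a fraction $0.83$ of the capacity region on all graphs of average degree less than $3$. The construction in (ii) subdivides the classical Borsuk graph. It uses the Borsuk--Ulam theorem, by which every continuous map from the unit sphere of $\R^{C+1}$ to $\R^C$ takes the same value at some pair of antipodal points; see~\cite{M03} for both.

\begin{proof}
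(i) The upper bound is Theorem~\ref{thm:csma}(i). For the lower bound, take the complete graph on $\D+1$ nodes and $\lambda=(1-\D\eta,\eta,\dots,\eta)$ with small $\eta>0$. In a dominant state each of the last $\D$ nodes needs a channel of its own, so $(1-\e)(1-\D\eta)C+\D\le C$. Letting $\eta\to0$ gives $C\ge\D/\e$.

(ii) Let $0<r<1$. Choose a finite subset $P$ of the unit sphere of $\R^{C+1}$ such that every point of the sphere is at distance less than $r$ from $P$. Call $p,q\in P$ \textit{opposite} if $\|p+q\|<2r$, which forces $p\ne q$. For each opposite pair add two new nodes $u,v$ and the path $p,u,v,q$. The resulting graph $G$ has three edges and two new nodes for each pair, so its average degree is less than $3$.

For a uniform unit vector $\xi$, select the points $p\in P$ with $\langle p,\xi\rangle\ge r$. No two of them are opposite. On each path $p,u,v,q$, also select $v$ if $p$ is selected, and $u$ if $q$ is selected. This gives an independent set. Every node belongs to it with the same probability, which tends to $1/2$ as $r\to0$. Since $\Lambda(G)$ is convex and contains $0$, it contains the constant vector $1/2-\eta$ once $r$ is small enough.

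Now let $x$ be a channel plan and put $\rho:=\min_i|x_i|/C$. On a path $p,u,v,q$, the sets $x_u$, $x_v$ and $x_p\cap x_q$ are pairwise disjoint. Thus $|x_p\cap x_q|\le(1-2\rho)C$ for opposite $p$ and $q$.

For a point $\zeta$ of the sphere, let $f(\zeta)\in\R^C$ be the average of the incidence vectors of the sets $x_p$, $p\in P$, with weights proportional to $\max\{r-\|\zeta-p\|,0\}$. The map $f$ is continuous, so $f(\zeta)=f(-\zeta)$ for some $\zeta$. Every point with positive weight at $\zeta$ is opposite to every point with positive weight at $-\zeta$. The coordinates of $f(\zeta)$ sum to at least $\rho C$, so by the Cauchy--Schwarz inequality
\[
\rho^2C\ \le\ \|f(\zeta)\|^2\ =\ \langle f(\zeta),f(-\zeta)\rangle\ \le\ (1-2\rho)C .
\]
This gives $\rho\le\sqrt2-1$.
\end{proof}

\section{Model generalizations}
\label{sec6}
Theorem~\ref{thm:plan} does not depend on the CSMA dynamics, and it applies to other ways of sharing the medium. In this section $\D\ge2$, $0<\e\le1/2$ and $C\ge C_0(\D,\e)$.

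First, the channels may be read as the slots of a periodic time-division frame. On every conflict graph of maximum degree at most $\D$, and for every $\lambda\in\Lambda(G)$, there is then a frame of $C$ slots in which node $i$ transmits at least $(1-\e)\lambda_iC$ times. Any time interval of length $t$ offers node $i$ at least $(1-\e)\lambda_i(t-C)$ units of service. A fluid flow of rate $(1-\e)\lambda_i$ that enters an initially empty first-in-first-out buffer is therefore delayed by at most $C$ slots. This bound is deterministic, holds at all nodes, and does not involve $N$.

Second, recall that a \textit{$(C\!:\!q)$-coloring} assigns $q$ out of $C$ colors to each vertex so that neighbors receive disjoint sets. The \textit{fractional chromatic number} $\chi_f(G)$ is the infimum of $C/q$ over such colorings, and the constant vector $1/\chi_f(G)$ lies in $\Lambda(G)$. Applying Theorem~\ref{thm:plan} to this vector gives the following.

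\begin{corollary}
For $C\ge C_0(\D,\e)$, every graph $G$ of maximum degree at most $\D$ has a $(C\!:\!q)$-coloring with $C/q\le\chi_f(G)/(1-\e)$.
\end{corollary}

Third, interference need not be pairwise. Suppose that certain sets of at least two nodes are forbidden, and that a set of nodes may share a channel if it contains no forbidden set. Let $G$ join two nodes when they lie in a common forbidden set, and suppose that $G$ has maximum degree at most $\D$. Theorem~\ref{thm:plan} then holds for the convex hull of the incidence vectors of the permitted sets. To see this, use permitted sets in the offers, which leaves Subsections~\ref{sub32} and~\ref{sub33} unchanged. If all nodes of a forbidden set held the same channel, Lemma~\ref{lem:feas} would place them in the set $I$ of a single offer, which is impossible. The constant vector $1/(\D+1)$ is still available, because the independent sets of $G$ are permitted.

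\section{Conclusions}
\label{sec7}
We have shown that on conflict graphs of bounded degree, a number of channels that does not depend on the network size realizes almost the whole capacity region by static channel plans. For a fixed relative loss, the required number lies between order $\D$ and order $\D\log\D$. In the multi-radio CSMA model, with radios matched to the target rates, temporal starvation can thus be removed at stationarity in the high-activation limit, at an arbitrarily small cost in throughput.

Several questions remain. We do not know whether the factor $\log\D$ is necessary, and the exponent of $1/\e$ is only located between $1$ and $3$. At a fixed activation rate, our size-independent bound on the starvation probability is an average over the nodes, and a bound for each node would be stronger. Finally, it would be useful to identify classes of networks on which the dynamics reaches a dominant state quickly.

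\begin{thebibliography}{99}
\small
\bibitem{A94} I.~Alth\"ofer. On sparse approximations to randomized strategies and convex combinations. \textit{Linear Algebra and its Applications}, 199:339--355, 1994.
\bibitem{BKO21} A.~Balliu, F.~Kuhn, and D.~Olivetti. Improved distributed fractional coloring algorithms. arXiv:2112.04405, 2021.
\bibitem{BEP20} N.~Bousquet, L.~Esperet, and F.~Pirot. Distributed algorithms for fractional coloring. arXiv:2012.01752, 2020.
\bibitem{F95} D.~C. Fisher. Fractional colorings with large denominators. \textit{Journal of Graph Theory}, 20:403--409, 1995.
\bibitem{HL15} P.-K. Huang and X.~Lin. Achieving optimal throughput utility and low delay with CSMA-like algorithms: a virtual multichannel approach. \textit{IEEE/ACM Transactions on Networking}, 23(2), 2015.
\bibitem{JT26} V.~Jain and D.~Tu. On graphically local versions of metric embeddings. arXiv:2608.15779, 2026.
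\bibitem{JLNSW12} L.~Jiang, M.~Leconte, J.~Ni, R.~Srikant, and J.~Walrand. Fast mixing of parallel Glauber dynamics and low-delay CSMA scheduling. \textit{IEEE Transactions on Information Theory}, 58(10), 2012.
\bibitem{JW10} L.~Jiang and J.~Walrand. A distributed CSMA algorithm for throughput and utility maximization in wireless networks. \textit{IEEE/ACM Transactions on Networking}, 18(3), 2010.
\bibitem{KT02} J.~Kleinberg and \'E.~Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. \textit{Journal of the ACM}, 49(5):616--639, 2002.
\bibitem{K85} U.~Krengel. \textit{Ergodic Theorems}. De Gruyter, 1985.
\bibitem{LCCL12} K.-K. Lam, C.-K. Chau, M.~Chen, and S.-C. Liew. Mixing time and temporal starvation of general CSMA networks with multiple frequency agility. In \textit{Proc. IEEE ISIT}, 2012.
\bibitem{LY94} R.~J. Lipton and N.~E. Young. Simple strategies for large zero-sum games with applications to complexity theory. In \textit{Proc. ACM STOC}, 1994.
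\bibitem{LM11} M.~Lotfinezhad and P.~Marbach. Throughput-optimal random access with order-optimal delay. In \textit{Proc. IEEE INFOCOM}, 2011.
\bibitem{M03} J.~Matou\v{s}ek. \textit{Using the Borsuk--Ulam Theorem}. Springer, 2003.
\bibitem{PYLC10} A.~Prouti\`ere, Y.~Yi, T.~Lan, and M.~Chiang. Resource allocation over network dynamics without timescale separation. In \textit{Proc. IEEE INFOCOM}, 2010.
\bibitem{R88} P.~Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. \textit{Journal of Computer and System Sciences}, 37(2):130--143, 1988.
\bibitem{STT11} D.~Shah, D.~N.~C. Tse, and J.~N. Tsitsiklis. Hardness of low delay network scheduling. \textit{IEEE Transactions on Information Theory}, 57(12), 2011.
\bibitem{Z18} A.~Zocca. Temporal starvation in multi-channel CSMA networks: an analytical framework. arXiv:1808.03602, 2018.
\bibitem{ZBLN13} A.~Zocca, S.~C. Borst, J.~S.~H. van Leeuwaarden, and F.~R. Nardi. Delay performance in random-access grid networks. \textit{Performance Evaluation}, 70(10), 2013.
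\end{thebibliography}

\end{document}
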